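# SPARSE REPRESENTATIONS: HOW LONG CAN A SPARSE $\ell_1$–$\ell_1$ PATH BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuchs proposed a path-following algorithm for the $\ell_1$–$\ell_1$ criterion that is meant to be fast when the optimum is sparse. We bound its worst-case number of steps, for generic data and an $n\times m$ dictionary, when every iterate has at most $p$ nonzero components. For $m\ge 8p$ and $n\ge 8p\log_2(m/p)$, this number lies between $(mn/(60p^2))^p$ and $(e^2mn/p^2)^p$. Up to a constant factor per component, it is thus the size of an exhaustive search over supports and zero residuals. For $p\ge2$ and large $m/p$, order $p\log(m/p)$ rows are necessary for this to happen. For $p\ge 2$, the lower bound also holds for an incoherent dictionary with an observation equal to one of its atoms.

## 1. INTRODUCTION

A sparse representation approximates a vector $b\in\mathbb R^n$ by a few columns, or atoms, of an $n\times m$ dictionary $A$. When the error is measured in the $\ell_2$-norm, it is often computed by following the optimum as the tolerance decreases [2, 3]. Fuchs [1] developed such an algorithm for the criterion

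$$\min_x\ \|x\|_1\qquad\text{s.t.}\qquad \|Ax-b\|_1\le\rho .\tag{1}$$

It starts from $x=0$ at $\rho=\|b\|_1$. Each *step* covers an interval in $\rho$ on which the optimum is affine, and we call the optima at the ends of these intervals the *iterates*. The algorithm is presented as faster than general linear programming when the optimum is sparse. For related methods, experiments suggest a number of steps roughly linear in the sparsity [4].

Sparsity certainly makes each step cheap. We ask how far it limits the number of steps, under the favourable assumption that *all* the iterates have at most $p$ nonzero components. For generic data, an iterate is determined by its support and by an equal number of zeros of $Ax-b$. Counting these choices gives an upper bound that makes no use of the path.

We show that this bound is essentially attained. If $m\ge8p$ and $n\ge 8p\log_2(m/p)$, the largest number of steps $L_p(m,n)$ satisfies

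$$\Big(\frac{mn}{60\,p^2}\Big)^p\ \le\ L_p(m,n)\ \le\ \Big(\frac{e^2mn}{p^2}\Big)^p .\tag{2}$$

For fixed $p$, the algorithm may therefore visit a constant fraction of all the $p\times p$ submatrices of $A$. With two nonzero components it may already take order $m^2n^2$ steps. The closest earlier constructions, which concern polytopes [5] and zonotopes [6], correspond to the orders $m^{\lceil p/2\rceil}$ and $n^p$.

For $p\ge2$ we prove two further facts. When $m/p$ is large, the condition on $n$ is necessary up to a constant. Moreover, the lower bound survives if the dictionary is incoherent, the observation is noiseless and the recovery condition of [1] holds.

## 2. THE CRITERION

### 2.1 Preliminary remarks

Let $\phi(\rho)$ be the value of (1), for $\min_x\|Ax-b\|_1\le\rho\le\|b\|_1$. It is convex, strictly decreasing and piecewise affine. We call the ends of its maximal affine pieces *corners*, and write $L(A,b,\rho)$ for the number of pieces on $[\rho,\|b\|_1]$.

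The dual vector of [1] is constant during a step, so $\phi$ is affine there and at least $L(A,b,\rho)$ steps are needed. Suppose that the optimum is unique. It is then affine on each piece, because convex combinations of the optima at the two ends are optimal. Since $\|x\|_1$ and $\|Ax-b\|_1$ are affine as well, the signs of $x$ and $Ax-b$ are constant inside the piece. The pieces are then exactly the steps, and the iterates are the optima at the corners.

We say that $(A,b,\rho)$ is *$p$-sparse* if, at every corner in $[\rho,\|b\|_1]$, the optimum has at most $p$ nonzero components.

We also use the penalized criterion and its dual. For $\lambda>0$,

$$F(\lambda)=\min_x\ \|Ax-b\|_1+\lambda\|x\|_1=\max\{b^Td:\ \|d\|_\infty\le1,\ \|A^Td\|_\infty\le\lambda\}.\tag{3}$$

Since $F(\lambda)=\min_\rho(\rho+\lambda\phi(\rho))$, the concave function $F$ has a *kink*, i.e. a change of slope, at $\lambda$ exactly when $\phi$ has a piece of slope $-1/\lambda$. The minimizers in (3) are then the optima of (1) along that piece. For any other $\lambda$ they are the optima at one corner. Every corner is obtained in this way, and larger corners go with larger $\lambda$.

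### 2.2 Optimality conditions

Vectors $x$ and $d$ are optimal in (3) if and only if

$$d\in\partial\|b-Ax\|_1\qquad\text{and}\qquad A^Td\in\lambda\,\partial\|x\|_1,\tag{4}$$

where $\partial\|z\|_1$ is the subdifferential of the $\ell_1$-norm at $z$. The column $a_j$ is *active* if $|a_j^Td|=\lambda$. Every column in the support of $x$ is active.

We call $(A,b)$ *generic* if all square submatrices of $[A\ b]$ are invertible and all the matrices

$$G=\begin{pmatrix}A_{Z,S}\\ \sigma'^TA_{Z^c,S}\\ \sigma^T\end{pmatrix}\tag{5}$$

have full rank. Here $S$ is a nonempty set of columns, $Z$ is a proper subset of the rows, and $\sigma,\sigma'$ have entries $\pm1$. Generic pairs form a dense open set. We define $L_p(m,n)$ as the maximum of $L(A,b,\rho)$ over the $p$-sparse triples with $(A,b)$ generic and $\rho>0$.

**Lemma 1.** Let $(A,b)$ be generic and let $\rho>0$ be in the domain of $\phi$. The optimum $x$ of (1) is unique. Its support $S$ and the set $Z$ of zeros of $Ax-b$ satisfy $|Z|\le|S|\le|Z|+1$. At a corner, $|S|=|Z|$.

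*Proof:* The inequality $|Z|\le|S|$ holds for every $x$, since otherwise $[A\ b]$ has a singular square submatrix. This settles the case $\rho=\|b\|_1$, where $x=0$.

In the other cases, take for $\sigma$ and $\sigma'$ the signs of the nonzero components of $x$ and $b-Ax$. By (4), the rows of $G$ are dependent. Its columns are therefore independent, and $|S|\le|Z|+1$.

If there were two optima, apply this to their midpoint. Both norms are constant on the segment joining them, so their difference is supported in $S$ and lies in the kernel of $G$. This is a contradiction.

At a corner, $x$ is the only minimizer in (3) for some $\lambda$. If $|Z|<|S|$, the objective would be affine near $x$ along a direction in the kernel of $A_{Z,S}$, which is impossible. $\diamond$

A residual that vanishes inside a piece also vanishes at its ends. For a generic $p$-sparse triple, the optimum thus has at most $p+1$ nonzero components between the iterates.

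### 2.3 Some specific notations

Our examples come from *covering programs*

$$Q(s):\qquad V(s)=\min\{c^Ty:\ 0\le y\le\omega,\ \ B^Ty\ge sg+f\},\tag{6}$$

where $c,\omega,g$ have positive entries and $s$ is a real parameter. We view $y_r$ as the content of a *bin* of capacity $\omega_r$. The word *constraint* refers only to the inequalities $B^Ty\ge sg+f$.

An *optimal pair* $(y,x)$ consists of a feasible $y$ and a multiplier $x\ge0$ that vanishes on the constraints that are not tight, such that the *residual* $R=Bx-c$ satisfies

$$R_r>0\ \Rightarrow\ \text{bin $r$ is full},\qquad R_r<0\ \Rightarrow\ \text{bin $r$ is empty}.\tag{7}$$

These are the optimality conditions of (6). Weak duality gives $V(s+1)\ge V(s)+g^Tx$. Hence

$$g^Tx\le c^T\omega\qquad\text{if } Q(s+1)\text{ is feasible}.\tag{8}$$

For $u\in\mathbb R^{2N}$, put $\Delta(u)=u_1-u_2+\dots-u_{2N}$. For $0\le t\le 2N$, the *staircase* $u(t)$ has components $u_i(t)=\min(1,\max(0,t-i+1))$. Then $\Delta(u(t))$ is the distance from $t$ to the nearest even integer. On each interval $[i-1,i]$ it runs affinely between 0 and 1.

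## 3. BOUNDS ON THE NUMBER OF STEPS

### 3.1 Upper bounds

**Theorem 1.** For $1\le p\le\min(m,n)$,

$$L_p(m,n)\le\sum_{q=0}^p\binom mq\binom nq\le\Big(\frac{e^2mn}{p^2}\Big)^p,\tag{9}$$

$$L_p(m,n)\le 2^n\binom np\binom{5m}{\lceil p/2\rceil}.\tag{10}$$

*Proof:* Associate with each piece the optimum at its upper corner. By Lemma 1 it has $|S|=|Z|\le p$, and $x_S=A_{Z,S}^{-1}b_Z$. This gives (9).

For (10), let $\lambda$ be the kink associated with one of the pieces and let $d$ be optimal at $\lambda$. Applying (4) at the upper corner shows that $d$ lies in a $p$-dimensional face $\Phi$ of the cube $[-1,1]^n$. Fix $\bar\lambda>\max_j\|a_j\|_1$, which exceeds every kink, and consider

$$\Pi_\Phi=\{(d',\lambda'):\ d'\in\Phi,\ \|A^Td'\|_\infty\le\lambda'\le\bar\lambda\}.$$

This polytope has dimension $p+1$ and at most $2m+2p+1\le5m$ facets. Its image under $(d',\lambda')\mapsto(\lambda',b^Td')$ lies below the graph of $F$ and contains $(\lambda,F(\lambda))$. Since $\lambda$ is a kink, this point is extreme in the image, and so it is the image of a vertex.

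By the upper bound theorem [7], a polytope of dimension $D$ with at most $k$ facets has at most $2\binom{k}{\lfloor D/2\rfloor}$ vertices. There are $2^{n-p}\binom np$ faces $\Phi$, and (10) follows. $\diamond$

The right side of (10) is at most $2^n(en/p)^p(10em/p)^{\lceil p/2\rceil}$. A lower bound $L_p(m,n)\ge(c_0mn/p^2)^p$ with $c_0>0$ therefore requires

$$n\ \ge\ \lfloor p/2\rfloor\log_2(m/p)-p\log_2(10e^2/c_0).$$

For $p\ge2$ and large $m/p$, the assumption on $n$ in the next theorem is thus necessary up to a constant.

### 3.2 The lower bound

**Theorem 2.** Let $p\ge1$, $m\ge8p$ and $n\ge8p\log_2(m/p)$. There is a nonempty open set of generic pairs $(A,b)$, each of which has a $\rho>0$ such that $(A,b,\rho)$ is $p$-sparse and

$$L(A,b,\rho)\ \ge\ \Big(\frac{mn}{60\,p^2}\Big)^p .$$

The proof rests on the following proposition, which is established in Section 4.

**Proposition 1.** Let $M=2^K\ge4$, $N\ge1$ and $p\ge1$, with $K,N,p$ integers. There is a covering program $Q_p$, with $pM$ constraints and at most $p(2N+K+2)$ bins, such that:

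(a) it is feasible for $s\le M+2$;

(b) for $s<0$, no constraint is tight at any optimum;

(c) for $s\le M+1$, every optimal pair has at most $p$ tight constraints or at most $p$ zeros in its residual;

(d) its value $V_p$ has at least $\frac34(MN)^p$ kinks in $(0,M)$.

*Proof of Theorem 2:* Let $M$ be the largest power of two not exceeding $m/(2p)$, and let $N=\lfloor n/(8p)\rfloor\ge3$. Then $M\ge4$, $M>m/(4p)$ and $N\ge3n/(32p)$, so that

$$\tfrac34(MN)^p\ge\Big(\frac{9mn}{512\,p^2}\Big)^p\ge\Big(\frac{mn}{60\,p^2}\Big)^p .$$

The program $Q_p$ has at most $m/2$ constraints. It has at most $n/4+p(\log_2(m/p)+1)\le n/2-1$ bins.

Add constraints $0\ge s-M-3$, and bins of unit cost and capacity that occur in no constraint, until there are $m$ constraints and $n-1$ bins. Rescale the constraints and the bins so that $g=\mathbf 1$ and $\omega=2\cdot\mathbf 1$. Properties (a)–(d) are preserved.

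*From the program to the criterion.* Put

$$A=\begin{pmatrix}B\\ \Lambda\mathbf 1^T+f^T-\mathbf 1^TB\end{pmatrix},\qquad b=\begin{pmatrix}c\\ \beta\end{pmatrix}.\tag{11}$$

For $d=(\mathbf 1-y,\,1)$ and $\lambda=\Lambda-s$, one has

$$A^Td=\Lambda\mathbf 1+f-B^Ty=\lambda\mathbf 1-(B^Ty-s\mathbf 1-f).\tag{12}$$

Take $\Lambda>M+1$ so large that this vector is positive for all $0\le y\le\omega$. Then take $\beta>c^T\omega\,\max_j|A_{nj}|$.

Let $(y,x)$ be an optimal pair for some $s\le M+1$. By (8), the last component of $b-Ax$ is positive. The other components form the vector $-R$. By (7) and (12), $x$ and $d$ satisfy (4), and the active columns are the tight constraints. Therefore

$$F(\lambda)=\mathbf 1^Tc+\beta-V_p(\Lambda-\lambda)\qquad\text{for }\lambda\ge\lambda_0:=\Lambda-M-1 .$$

Every solution $(\tilde x,\tilde d)$ of (4) at this $\lambda$ comes from an optimal pair. Indeed, $\tilde d$ also satisfies (4) with $x$, so $\tilde d=(\mathbf 1-\tilde y,1)$ with $0\le\tilde y\le\omega$. The positivity of (12) forces $\tilde x\ge0$, and (4) then says that $(\tilde y,\tilde x)$ is an optimal pair. We obtain two properties.

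(i) For every $\lambda\ge\lambda_0$, every solution of (4) has at most $p$ active columns or at most $p$ zeros in $b-Ax$. The last component of $b-Ax$ is positive.

(ii) $F$ has at least $\frac34(MN)^p$ kinks in $(\lambda_0+1,\Lambda)$.

*Perturbation.* Both properties hold in a neighbourhood of $(A,b)$. Suppose that (i) failed along a sequence of data converging to $(A,b)$. The offending values of $\lambda$ are bounded, since for $\lambda>\max_j\|a_j\|_1$ no column is active and $x=0$. The solutions are bounded too, because $\|d\|_\infty\le1$ and $\|x\|_1\le\|b\|_1/\lambda_0$. A limit point satisfies (4). The ways of violating (i) are closed conditions, so this limit violates (i) for $(A,b)$ itself, a contradiction.

For (ii), surround the kinks by disjoint short intervals. On each of them $F$ satisfies a strict midpoint concavity inequality. These inequalities persist, because $F(\lambda)$ is continuous in the data.

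Now take any generic pair in this neighbourhood. Choose $\lambda_1\in(\lambda_0,\lambda_0+1)$ that is not a kink, and let $\rho$ be the associated corner. We have $\rho>0$, since $\rho=0$ would give $|S|\ge|Z|=n>p$, against (i). At each corner in $[\rho,\|b\|_1]$, Lemma 1 gives $|S|=|Z|$, and (i) then gives $|S|\le p$. By (ii), there are at least $\frac34(MN)^p$ pieces above $\rho$. $\diamond$

A given support accounts for at most $(en/p)^p$ iterates. These paths therefore go through at least $(m/(60ep))^p$ different supports.

### 3.3 Incoherent dictionaries and noiseless observations

The *coherence* of a dictionary whose columns have unit $\ell_2$-norm is $\max_{i\ne j}|a_i^Ta_j|$. Let $b=Ax_o$, where $x_o$ has support $S$ and the columns of $A_S$ are independent. The recovery condition of [1, Theorem 2] asks that some solution $\delta$ of $A_S^T\delta=\operatorname{sign}(x_{o,S})$ with minimal $\ell_\infty$-norm satisfy $|a_j^T\delta|<1$ for all $j\notin S$.

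**Theorem 3.** Let $p\ge2$, $m\ge8p$ and $n\ge8p\log_2(m/p)$. There is an $n\times m$ dictionary with unit columns and coherence at most $8\sqrt{(\ln m)/n}$ that has two atoms $a,a'$ with the following properties, both for $b=a$ and for $b=a+a'$.

- The optimum of (1) is unique for every $\rho\ge0$. At $\rho=0$ it is the representation $x_o$ of $b$ by these one or two atoms.
- The triple $(A,b,0)$ is $p$-sparse, and $L(A,b,0)\ge(mn/(60p^2))^p$.

For $b=a+a'$, the recovery condition of [1] holds.

*Proof:* Put $n_1=\lfloor n/4\rfloor-2\ge n/8$. Repeat the preceding proof with the same $Q_p$ and less padding, to get a generic pair with $m-2$ columns and $n-2\lfloor n/4\rfloor\ge n/2$ rows. Multiply $A$ and $b$ by $2/\lambda_1$, so that $\lambda_1$ becomes 2.

By (11), if $\Lambda$ is large and the perturbation is small, the last row $\ell^T$ of $A$ is as close as we wish to $2\cdot\mathbf 1^T$, and the other rows are as close as we wish to zero. For some $0<\nu<1$, a single vector $x^*$ is the only minimizer in (3) for all $|\lambda-2|\le\nu$.

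*Making the columns incoherent.* By Hoeffding's inequality and a union bound, there are $m-2$ vectors $z_j\in\{\pm1\}^{n_1}$ with $|z_i^Tz_j|/n_1\le2\sqrt{(\ln m)/n_1}$ for $i\neq j$. Let $H$ have columns $\alpha_jz_j$, and replace the last row of $A$ by the $2n_1$ rows

$$\frac{1}{2n_1}\mathbf 1\ell^T+\begin{pmatrix}H\\-H\end{pmatrix}.$$

Choose $\alpha_j>0$ so that the columns of the new matrix have unit norm. Then $2n_1\alpha_j^2\le1$. Up to an arbitrarily small error, the coherence is at most

$$2\sqrt{(\ln m)/n_1}+2/n_1<8\sqrt{(\ln m)/n}.$$

The old minimizers for $\lambda\ge2-\nu$ form a bounded set. Give the new rows observations so large that their components of $b-Ax$ are positive on this set. The new rows add up to $\ell^T$, whose component was also positive there by (i). Near this set the objective has thus changed only by a constant. By convexity, the minimizers for $\lambda\ge2-\nu$ are unchanged.

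*Making the observation an atom.* Append four zero rows with observations $W>0$. Call the result $(\hat A,\hat b)$, and its penalized value $\hat F$. It has $n-1$ rows. Append the column $a=\hat b/\|\hat b\|_2$, whose inner products with the other columns tend to zero as $W\to\infty$.

If $a$ receives the coefficient $\theta\|\hat b\|_2$, the minimum in (3) over the other coefficients is

$$|1-\theta|\,\hat F(\lambda)+|\theta|\,\lambda\|\hat b\|_2 .$$

The function $\hat F(\lambda)/\lambda$ decreases strictly from $\infty$ to 0, so it equals $\|\hat b\|_2$ at a single point $\lambda^*$. As $W\to\infty$, we have $\hat F(\lambda)=4W+O(1)$ uniformly in $\lambda$, and $\|\hat b\|_2=2W+O(1)$. Hence $|\lambda^*-2|<\nu$ for large $W$.

For $\lambda>\lambda^*$, the minimum requires $\theta=0$, and the path is the old one down to $x^*$. For $\lambda<\lambda^*$, the only minimizer uses $a$ alone. At $\lambda^*$ the minimizers form the segment joining these two points. Dividing $\hat b$ by its norm only rescales the path.

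Finally, append a zero row, and let the last column $a'$ be the $n$-th coordinate vector. Its coefficient decouples from the others. For $b=a$ it is always zero. For $b=a+a'$ it goes from 0 to 1 at $\lambda=1<\lambda^*$, in one last step.

For $b=a+a'$, take $\delta=a+a'$. Then $a^T\delta=a'^T\delta=1$ and $\|\delta\|_\infty=1$. This norm is minimal, because $a'^T\delta=1$ forces a component equal to 1. For the other atoms, $|a_j^T\delta|=|a_j^Ta|<1$. $\diamond$

For the same data, the minimizer of $\frac12\|Ax-b\|_2^2+h\|x\|_1$ is $(1-h)x_o$ for $0<h\le1$. The $\ell_2$–$\ell_1$ path has a single step.

## 4. THE CONSTRUCTION

### 4.1 Introduction

We prove Proposition 1 by induction on $p$. The program $Q_p$ consists of a new layer of bins and constraints, together with a copy of $Q_{p-1}$ of very small cost. The contents of the new bins determine the parameter $s'$ of the copy. As $s$ increases, $s'$ crosses $[0,M]$ at least $MN$ times, which multiplies the number of kinks by $MN$.

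The difficulty is to pay for this with only one more tight constraint. The layer uses its $M$ constraints in turn, and two of them are tight when it passes from one to the next. A *gate* forces $s'<0$ during these passages, so that the copy then has no tight constraint at all. A binary *counter* records which constraint is in use, and lets all the constraints share the same $2N$ *meters*, whose filling makes $s'$ oscillate. The counter accounts for the logarithm in Theorem 2.

### 4.2 Development: the standard step

Let $p\ge2$, and mark the data of $Q_{p-1}$ with primes. Put $w=1/(20N)$. We introduce $2N+K+2$ new bins, and give each new bin $r$ an integer *rank* $\tau_{rj}$ for every $j\in\{0,\dots,M-1\}$.

| bin $r$ | capacity | rank $\tau_{rj}$ |
|---|---|---|
| counter bin $k$, $0\le k\le K$ | $2^k$ | $-6N$ if binary digit $k$ of $j$ is 1, and $6N$ otherwise |
| gate | $w$ | $0$ if $j$ is even, and $12N$ if $j$ is odd |
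| meter $i$, $1\le i\le2N$ | $w$ | $i$ |

Let $y$ be the contents of the new bins and $Y=\mathbf 1^Ty$. Write $wu_i$ for the content of meter $i$ and $wv$ for that of the gate. Put

$$\eta=\frac1{100M^2},\qquad \epsilon=\frac{\eta}{240MN},\qquad \gamma=\frac{\epsilon}{400MN\,c'^T\omega'} .$$

The program $Q_p(s)$ minimizes $Y+\gamma c'^Ty'$, within the capacities, subject to

$$\sum_r(1-\epsilon\tau_{rj})\,y_r\ \ge\ h_j(s):=s+\eta\big(s^2-(s-j)^2\big),\qquad 0\le j<M,\tag{13}$$

$$B'^Ty'\ge s'g'+f',\qquad\text{where}\quad s'=\frac{s}{M+1}+M\big(2\Delta(u)+2v-3\big).\tag{14}$$

The function $h_j$ is affine with slope $1+2\eta j$, so this is a covering program of the announced size.

The gate and the meters hold at most $3/20$ together, and so $Y\le2M$. The coefficients in (13) lie in $[1/2,3/2]$, and

$$\Big|\sum_r(1-\epsilon\tau_{rj})y_r-Y\Big|\le\frac\eta{10},\qquad |h_j(s)-s|\le\frac1{40}\quad\text{for }0\le s\le M+2 .\tag{15}$$

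*Property (a).* Fill the counter and leave the other new bins empty. Then $Y=2M-1\ge M+3$, so (13) holds for $s\le M+2$. Also $s'<0$, so (14) can be satisfied.

*The multipliers.* From now on $s\le M+1$. Consider an optimal pair, with multipliers $x$ for (13) and $\gamma x'$ for (14). The residual on the old bins is $\gamma(B'x'-c')$. Thus $(y',x')$ is an optimal pair of $Q_{p-1}(s')$.

On a new bin the residual is

$$R_r=\sum_j(1-\epsilon\tau_{rj})x_j-1-\kappa\chi_r,\qquad \kappa=40MN\gamma\,g'^Tx'\ge0 .\tag{16}$$

Here $\chi_r$ is 1 for the gate and the odd meters, $-1$ for the even meters, and 0 for the counter.

Let $X=\mathbf 1^Tx$. The residual of meter $2i$ exceeds that of meter $2i+1$ by $\epsilon X+2\kappa$. If this quantity is positive, (7) gives $u_{2i}\ge u_{2i+1}$. If it is zero, all the residuals (16) equal $-1$ and $u=0$. In both cases

$$\Delta(u)=u_1-(u_2-u_3)-\dots-u_{2N}\le1,$$

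and hence $s'\le M+1$. We may therefore apply (8) to $Q_{p-1}(s')$, which gives $\kappa\le\epsilon/10$.

*Property (b).* If $s<0$, then $h_j(s)<0$ for all $j$, and no constraint (13) is tight. So $x=0$, the residuals (16) are negative and $y=0$. Then $s'<0$, and no constraint (14) is tight, by induction.

*The tight constraints.* Suppose that constraint $j$ of (13) is tight. Then $s\ge0$, and (15) gives

$$|Y-s|\le1/20 .\tag{17}$$

It also gives $h_j(s)\ge h_i(s)-\eta/5$ for every $i$. Taking $i=j+1$ yields $s\le j+3/5$ if $j\le M-2$. Taking $i=j-1$ yields $s\ge j-3/5$ if $j\ge1$. Consequently:

> (T) At most two constraints (13) are tight, and if there are two they are consecutive. If $|s-j|\le1/5$ for an index $j$, no constraint (13) other than $j$ is tight.

*The filling rule.* Suppose that $y\ne0$. Then some residual (16) is nonnegative, which forces $X\ge1/2$. Define the mean ranks $\bar\tau_r=\sum_j\tau_{rj}x_j/X$ and the level $\xi=(1-1/X)/\epsilon$. Equation (16) becomes $R_r=\epsilon X(\xi-\bar\tau_r)-\kappa\chi_r$. Since $\epsilon X/3>\kappa$,

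$$\begin{aligned}\bar\tau_r\le\xi-\tfrac13\ &\Rightarrow\ R_r>0\text{ and bin $r$ is full},\\ \bar\tau_r\ge\xi+\tfrac13\ &\Rightarrow\ R_r<0\text{ and bin $r$ is empty}.\end{aligned}\tag{18}$$

*Property (c).* If $s'<0$, no constraint (14) is tight. By (T), there are then at most $2\le p$ tight constraints in all.

Suppose that $s'\ge0$. By (14), $2\Delta(u)+2v\ge3-1/M>2$. As $\Delta(u)$ and $v$ are at most 1, both are positive. Since $\Delta(u)>0$, the meters are neither all empty nor all full, and (18) gives

$$2/3<\xi<2N+1/3 .$$

The gate is not empty, so its mean rank is below $\xi+1/3<3N$. The odd indices thus carry less than a quarter of $X$. By (T), a single even index $j$ carries more than three quarters of $X$.

For every counter bin, it follows that $|\bar\tau_r|>3N$ and that $\bar\tau_r$ has the sign of $\tau_{rj}$. By (18), these bins have nonzero residuals and hold exactly $j$ in total. Hence $j\le Y\le j+3/20$, and (17) gives $|s-j|\le1/5$.

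By (T), $j$ is the only tight constraint in (13). So $\bar\tau_r=\tau_{rj}$ for all $r$. The gate and the meters have distinct integer ranks, and by (18) at most one of them has a zero residual.

The new layer thus contributes one tight constraint and at most one zero residual. Property (c) follows from the same property of $Q_{p-1}(s')$.

*Property (d).* Fix an even $j<M$ and $t\in[0,2N]$. Let $y^j(t)$ be the state in which the counter displays the binary digits of $j$, the gate is full and $u=u(t)$. Let $s=s^j(t)$ be the parameter for which this state makes constraint $j$ tight.

The function $s^j$ is positive, strictly increasing, and affine on each $[i-1,i]$. From $h_j(s)=j+\eta j^2+(1+2\eta j)(s-j)$ and (15), we get

$$|s-j|\le\frac3{20}+\frac\eta{10}+\frac1{100}<\frac15 .$$

In particular $0<s<M$.

We claim that every optimum at this $s$ has $y=y^j(t)$. Since $h_j(s)>0$, we have $y\ne0$, and so $x\ne0$. By (T), $x$ is supported on $j$ and constraint $j$ is tight. By (18), a bin can be nonempty only if all the bins of smaller rank $\tau_{rj}$ are full.

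Choose $i\in\{1,\dots,2N\}$ with $t\in[i-1,i]$. In $y^j(t)$, the bins of rank below $i$ are full and those of rank above $i$ are empty. Exactly one bin has rank $i$. There are three cases.

- If $y$ has a nonempty bin of rank above $i$, then $y\ge y^j(t)$.
- If $y$ has a bin of rank below $i$ that is not full, then $y\le y^j(t)$.
- Otherwise $y$ and $y^j(t)$ differ in at most one component.

The two vectors are thus comparable. Both make constraint $j$ tight, and its coefficients are positive, so they are equal.

It follows that, for $s=s^j(t)$,

$$V_p(s)=j+w(1+t)+\gamma V_{p-1}(s'),\qquad s'=\frac s{M+1}+M\big(2\Delta(u(t))-1\big).$$

On the interval $s^j([i-1,i])$, both $t$ and $s'$ are affine in $s$. Moreover, $s'$ is negative at one end and exceeds $M$ at the other. Each kink of $V_{p-1}$ in $(0,M)$ therefore produces a kink of $V_p$ inside this interval. There are $(M/2)\cdot2N=MN$ such intervals, and their interiors are disjoint. This proves (d).

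### 4.3 The initialization step

The program $Q_1$ has $2N$ bins of capacity 1, with contents $u$. With $\zeta=1/(10NM^2)$, it minimizes $\sum_i i\,u_i$ subject to

$$\mathbf 1^Tu-\zeta\big(2jM\Delta(u)-j^2\big)\ \ge\ Ns/M,\qquad 0\le j<M .\tag{19}$$

For $s<0$, the only optimum is $u=0$ and no constraint is tight. This is (b).

The entries of $B$ are within $1/(5N)$ of 1. For a nonzero $x\ge0$, the sequence $(Bx)_i/i$ is therefore strictly decreasing, because $(2i+1)/(5N)<1$ for $i<2N$. Among the residuals $(Bx)_i-i$, the positive ones come first, the negative ones come last, and at most one is zero. For $x=0$ they are all negative. This proves (c), and shows that every optimum is a staircase $u(t)$.

The staircase $u(t)$ is feasible exactly when $\psi(t)\ge Ns/M$, where

$$\psi(t)=t-\zeta\max_{0\le j<M}\big(2jM\Delta(u(t))-j^2\big).$$

This function is continuous and strictly increasing, with $\psi(t)\le t$, $\psi(0)=0$ and $\psi(2N)=2N$. Property (a) follows from $N(M+2)/M\le2N$.

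The cost of $u(t)$ increases with $t$, so for $0\le s\le M$ the optimum has $t=\psi^{-1}(Ns/M)$. On each interval $(i-1,i)$ with $i\le N$, the cost is affine in $t$ with slope $i$. On the same interval $\psi$ has $M-1$ kinks, at the points where $M\Delta(u(t))=j+\frac12$ with $0\le j\le M-2$. They give $N(M-1)\ge\frac34MN$ kinks of $V_1$ in $(0,M)$. This is (d), and Proposition 1 is proved. $\diamond$

### 4.4 Relations to previous works

Path-following methods for piecewise linear losses also appear in [4, 8]. Exponentially long paths are known for parametric linear programs [9], for support vector machines [10] and for the $\ell_2$–$\ell_1$ criterion [11]. Those bounds are expressed in terms of the size of the whole problem and put no limit on the sparsity of the iterates.

Two geometric results are closer to ours. Amenta and Ziegler [5] showed that, in fixed dimension $D$, a polytope with $m$ facets can have a planar projection with $\Theta(m^{\lfloor D/2\rfloor})$ vertices. Here this corresponds to a single polytope $\Pi_\Phi$ in the proof of (10), and to the order $m^{\lceil p/2\rceil}$.

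Rörig, Witte and Ziegler [6] showed that, in fixed dimension $D$, a zonotope with $n$ zones can have a central planar section with $\Theta(n^{D-1})$ vertices. For a fixed support of size $p$ with fixed signs, the graph of $F$ lies on such a section of the zonotope generated by the rows of $[A_S\ b]$. This corresponds to the order $n^p$.

Theorem 2 gives the order $m^pn^p$. When $m$ and $n$ are comparable, the exponent goes from $p$ to $2p$, and (9) shows that it can go no further.

The idea of driving a small copy of a problem back and forth is not new. It goes back to Klee and Minty [12] and underlies [5, 6, 11]. What we add is the counter and the gate, through which a single nonzero component gains both a factor $M$ and a factor $N$. We know of no earlier bound of the form (2).

## 5. CONCLUDING REMARKS

For $m\ge8p$ and $n\ge8p\log_2(m/p)$, sparsity of the iterates gives the algorithm of [1] no better worst-case guarantee than the enumeration of all candidates, up to a constant factor per component. For $p\ge2$, this remains true with small coherence, exact data and the recovery condition of [1].

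The bound concerns the path itself, so it applies to every method that visits all its corners. It does not apply to methods that solve (1) for a single $\rho$ without following the path. The examples use widely separated scales, and they do not contradict good behaviour on typical data.

Two questions are left open. One is the best constant in (2). The other is the exact order of $L_p(m,n)$ when $n$ is much smaller than $p\log(m/p)$, where (10) shows that the answer changes for $p\ge2$.
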